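\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vs}{V^{=}}
\newcommand{\Vd}{V^{\ne}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{What nearest neighbour conformal martingales can see}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal martingales test online whether labelled data are IID.
  Their best known implementation ranks the observations by the ratio of two distances,
  to the nearest object with the same label and to the nearest object with a different label.
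  This paper asks which changes of distribution such a martingale can detect, and how soon.
  For data with densities in any dimension, and without smoothness assumptions,
  one betting strategy detects every change in the conditional distribution of the label.
  If the denominator of the ratio is dropped, the same strategy detects every change whatsoever.
  After a change at time $T$ the delay is $O((T^2\ln T)^{1/3})$,
  assuming, for the ratio, a finite $\chi^2$ divergence.
  No strategy that sorts the $n$th p-value into at most $n^{2/3}$ equal bins improves on this order,
  even when fair random labels suddenly become constant.
\end{abstract}

\section{Introduction}

A predictor trained on IID data can be trusted only as long as the data remain IID.
Conformal martingales \cite{VNG,ALRW} monitor this assumption, also known as randomness.
A nonconformity measure turns the observations into p-values,
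and a betting martingale gambles against their uniformity.
Any such pair controls the probability of a false alarm.
Whether a true alarm is ever raised depends on the nonconformity measure.

Both experiments in Vovk's review \cite{Vovk} rely on the 1-Nearest Neighbour measure
\begin{equation}\label{eq:ratio}
  \alpha_i
  :=
  \frac{\min_{j\ne i:\,y_j=y_i}\|x_i-x_j\|}{\min_{j:\,y_j\ne y_i}\|x_i-x_j\|},
\end{equation}
where $x_i$ are objects and $y_i$ are their labels.
We call it the \emph{ratio measure}.
Its numerator alone, tried in \cite{Vovk-shift}, is the \emph{same-class measure}.
The efficiency results of \cite{Vovk}, however, concern binary observations and the identity measure.
In this paper we ask what the measures used in the experiments are able to detect.

Recent work gives reasons both for doubt and for hope.
Hallberg Szabadv\'ary \cite{HS1,HS2} points out that a fixed score function
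is blind to all changes that preserve the distribution of the score.
He suggests, as a speculation, that measures refitted after each observation may be more robust.
Bhattacharyya and Ramdas \cite{BR} develop a theory of delay for fixed scores,
and they attain the optimal logarithmic delay with a specially constructed score that learns the likelihood ratio.
These results do not cover \eqref{eq:ratio},
whose scores are recomputed at every step and remain noisy however large the sample is.
There are also consistent tests based on nearest neighbour graphs \cite{Schilling,Henze,Chen}.
They use the sample membership or arrival times of the neighbours,
whereas a conformal martingale is told only one rank per step.

Suppose the distribution changes after step $T$, and let $T\to\infty$.
A single betting martingale, which knows nothing about $T$ or the two distributions, has the following properties.
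\begin{itemize}
\item
  With the same-class measure it becomes exponentially large after \emph{every} change.
  With the ratio measure it does so after every change in the conditional distribution of the label.
  For noisy labels we identify exactly the changes that the ratio measure misses at this scale
  when the p-values are sorted into a fixed number of bins (Section~\ref{sec:visible}).
\item
  Its delay is $O(\ln T)$ if the change affects the limiting distribution of the scores at once.
  Otherwise refitting gradually exposes the change,
  and the delay is $O((T^2\ln T)^{1/3})$ in every dimension (Section~\ref{sec:delay}).
  For the ratio measure this bound assumes a finite $\chi^2$ divergence.
\item
  The order $(T^2\ln T)^{1/3}$, including the logarithm, is the best possible in the worst case
  among the procedures that read the $n$th p-value with accuracy $n^{-2/3}$.
  These include our martingale and histogram martingales.
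  Even exact p-values do not allow a delay below order $(T\ln T)^{1/2}$ (Section~\ref{sec:lower}).
\end{itemize}
The reason why refitting helps is explained in Section~\ref{sec:setting}.
After the change, the distribution of the accumulated data moves along a line segment.
The ratio measure can produce uniform p-values only where the conditional entropy of the label
is stationary on that segment.
If the conditional distribution of the label has changed, this entropy is strictly concave,
and so there is at most one such point.

\section{Nearest neighbour conformal martingales}
\label{sec:setting}

An observation is $z=(x,y)\in\R^d\times\mathbf{Y}$, where $\mathbf{Y}$ is finite.
At step $n$ we compute the scores $\alpha_1,\dots,\alpha_n$ of $z_1,\dots,z_n$
by the ratio or same-class measure,
using the Euclidean norm, $\min\emptyset:=\infty$, and $\infty/\infty:=1$.
The $n$th p-value is
\[
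  p_n:=\frac{|\{i\le n:\alpha_i>\alpha_n\}|+\theta_n|\{i\le n:\alpha_i=\alpha_n\}|}{n},
\]
where the $\theta_n$ are uniform on $[0,1]$ and independent of each other and of the data.
A \emph{betting martingale} is a nonnegative measurable function $F$ of finite sequences in $[0,1]$
that equals 1 on the empty sequence and satisfies
$\int_0^1F(u_1,\dots,u_n,u)\dd u=F(u_1,\dots,u_n)$.
It defines the \emph{conformal martingale} $S_n:=F(p_1,\dots,p_n)$.
For IID data the p-values are independent and uniform \cite[Proposition~2.8]{ALRW}.
By Ville's inequality, $S$ then reaches a level $c$ with probability at most $1/c$.

Under $\Prob_T$ the observations are independent,
$z_1,\dots,z_T$ have distribution $P$, and the rest have distribution $Q$.
Under $\Prob_\infty$ they are IID with distribution $P$.
Our only standing assumption is that $P$ and $Q$ have densities $f$ and $g$
with respect to the product of Lebesgue and counting measures.
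Integrals without an indicated measure refer to this product.
Limits are taken as $T\to\infty$ with $P$ and $Q$ fixed, and constants may depend on $P$ and $Q$.

\subsection*{Hidden and visible changes}

We write $f(x):=\sum_yf(x,y)$, and similarly for other densities.
There is a \emph{concept shift} if the set of $x$ such that $f(x)g(x)>0$
and $f(x,\cdot)/f(x)\ne g(x,\cdot)/g(x)$ has positive Lebesgue measure.
(In \cite{Vovk-shift} this term refers to the distribution of the object given the label.)

When a fraction $\lambda$ of the data comes from $Q$, the relevant quantities are
\[
  m_\lambda:=(1-\lambda)f+\lambda g,
  \qquad
  \eta_\lambda(x,y):=\frac{m_\lambda(x,y)}{m_\lambda(x)}.
\]
For the ratio measure, the change is \emph{hidden at $\lambda$}
if $\eta_\lambda(z)$ has the same distribution under $z\sim P$ and under $z\sim Q$.
We use this notion at $\lambda=0$ only when $f(x)>0$ holds $Q$-a.s., so that $\eta_0$ is defined.
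For the same-class measure, the definition has $m_\lambda(z)$ in place of $\eta_\lambda(z)$,
and there is no restriction at $\lambda=0$.
The change is \emph{visible} if there is $\lambda\in(0,1)$ at which it is not hidden.
The next section will justify these names.

\begin{proposition}\label{prop:once}
  For the same-class measure, every change with $P\ne Q$ is visible.
  For the ratio measure, every concept shift is visible.
  For both measures, a visible change is hidden at no more than one $\lambda\in(0,1)$.
\end{proposition}

\begin{proof}
  For the same-class measure, $\int(g-f)e^{-m_\lambda}$ vanishes wherever the change is hidden.
  The integrand is strictly decreasing in $\lambda$ at each $z$ with $f(z)\ne g(z)$.
  So for $P\ne Q$ the integral has at most one zero.

  For the ratio measure, use $h(\lambda):=-\int(g-f)\ln\eta_\lambda$,
  which also vanishes wherever the change is hidden.
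  The integral converges absolutely,
  since $-\int m_\lambda\ln\eta_\lambda\le\ln|\mathbf{Y}|$
  and $f,g\le m_\lambda/\min(\lambda,1-\lambda)$.
  For $0<\lambda<\lambda'<1$,
  \[
    (\lambda'-\lambda)\bigl(h(\lambda)-h(\lambda')\bigr)
    =
    \int m_{\lambda'}\ln\frac{\eta_{\lambda'}}{\eta_\lambda}
    +
    \int m_\lambda\ln\frac{\eta_\lambda}{\eta_{\lambda'}}.
  \]
  Both terms are averages of Kullback--Leibler divergences
  between $\eta_\lambda(x,\cdot)$ and $\eta_{\lambda'}(x,\cdot)$.
  Where $f(x)g(x)>0$, these are mixtures, with different weights,
  of the old and new conditional distributions of the label.
  Under a concept shift, therefore, $h$ is strictly decreasing and has at most one zero.
  Without a concept shift, $\eta_\lambda$ does not depend on $\lambda\in(0,1)$,
  and the change is hidden everywhere or nowhere.
\end{proof}

\begin{example}\label{ex:coin}
  Let the objects be uniform on $[0,1]$ throughout, and let $\mathbf{Y}=\{-1,1\}$.
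  Before the change the labels are fair coin tosses, independent of the objects.
  After it they are all equal to 1.
  Since $m_0=\eta_0=1/2$, this change is hidden at 0 for both measures.
  It is nevertheless visible for both.
\end{example}

\subsection*{The betting martingale}

We gamble on how often the p-values fall below a threshold.
Given $n_0,j\in\N$, $u\in\{2^{-j},2\cdot2^{-j},\dots,1\}$, and $\sigma\in\{-1,1\}$, consider
\begin{equation}\label{eq:component}
  \prod_{n_0<i\le n}\Bigl(1+\sigma2^{-j}\bigl(1_{\{p_i\le u\}}-u\bigr)\Bigr)
\end{equation}
if $2^j\le n_0^{2/3}$, and the constant 1 otherwise.
Let $S^*_n$ be the average of these martingales with weights $1/(2n_0(n_0+1)4^j)$, which sum to 1.
Averaging over starting times and bets is a standard device; see, e.g., \cite{BR}.

Call a betting martingale or a stopping time \emph{coarse}
if it uses the p-values only via $\lceil B_np_n\rceil$, $n=1,2,\dots$,
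for some fixed positive integers $B_n\le n^{2/3}$.
The martingale $S^*$ is coarse: take for $B_n$ the largest power of 2 not exceeding $n^{2/3}$.

\section{Detecting visible changes}
\label{sec:visible}

Our first efficiency result says that visible changes lead to exponential growth,
and that those not hidden at 0 are detected almost immediately.

\begin{proposition}\label{prop:visible}
  The following holds for both measures.
  \begin{itemize}
  \item[(a)]
    If the change is visible, then for each $\epsilon>0$ there is $c>0$ such that
    \[
      \Prob_T\Bigl(\max_{T<n\le(1+\epsilon)T}S^*_n\ge e^{cT}\Bigr)\to1.
    \]
  \item[(b)]
    If the change is not hidden at 0, there is $K$ such that
    \[
      \Prob_T\Bigl(\max_{T<n\le T+K\ln T}S^*_n\ge T\Bigr)\to1.
    \]
  \end{itemize}
\end{proposition}

The proof needs three lemmas, which will also be used in the next section.

\subsection*{Thresholded scores}

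Let $\vol(z,z')$ be the volume of a ball of radius $\|x-x'\|$.
For a finite set $D$ of observations,
let $\Vs(z,D)$ be the minimum of $\vol(z,z')$ over $z'\in D$ with $y'=y$,
and let $\Vd(z,D)$ be the minimum over $z'\in D$ with $y'\ne y$.
Given $s>0$, set
\[
  I(z,D):=
  \begin{cases}
    1_{\{\Vs>s\Vd\}} & \text{for the ratio measure}\\
    1_{\{T\Vs>s\}} & \text{for the same-class measure}.
  \end{cases}
\]
In both cases $I$ indicates that the score of $z$ exceeds a certain threshold.
Put
\[
  I_n:=I(z_n,\{z_1,\dots,z_{n-1}\}),
  \qquad
  N_n:=\sum_{i=1}^nI(z_i,\{z_1,\dots,z_n\}\setminus\{z_i\}).
\]
The definition of $p_n$ gives
\begin{equation}\label{eq:link}
  I_n=1_{\{p_n\le N_n/n\}}\quad\text{a.s.}
\end{equation}

Let $D_{k,t}$ consist of $k$ observations from $P$ and $t$ from $Q$, all independent.
Let $G_P(k,t)$ and $G_Q(k,t)$ be the expectations of $I(z,D_{k,t})$
for an independent $z\sim P$ and $z\sim Q$, respectively.
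For $n=T+t>T$ we have $\Expect I_n=G_Q(T,t-1)$
and $\Expect N_n=TG_P(T-1,t)+tG_Q(T,t-1)$.
So the bias available to the gambler is
\begin{equation}\label{eq:H}
  \Expect I_n-\frac{\Expect N_n}{n}=\frac Tn H(t),
  \qquad
  H(t):=G_Q(T,t-1)-G_P(T-1,t).
\end{equation}
To find its limit we use the classical exponential approximation
to nearest neighbour volumes (cf.\ \cite{BB}).

\begin{lemma}\label{lem:limit}
  Let $k/T\to1$, $t/T\to r<\infty$, and $\lambda:=r/(1+r)$.
  For almost all $z=(x,y)$, the pair $(T\Vs(z,D_{k,t}),T\Vd(z,D_{k,t}))$ converges in distribution
  to a pair of independent exponential variables with rates
  \[
    a:=(1+r)m_\lambda(x,y),
    \qquad
    b:=(1+r)\bigl(m_\lambda(x)-m_\lambda(x,y)\bigr),
  \]
  rate 0 meaning the value $\infty$.
  For two such $z$ with distinct objects, the convergence is joint and the limits are independent.
  Consequently, $\Expect I(z,D_{k,t})$ tends to
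  \[
    \psi_{\lambda,s}(z):=
    \begin{cases}
      \dfrac{1-\eta_\lambda(z)}{1-\eta_\lambda(z)+s\eta_\lambda(z)}
        & \text{for the ratio measure, if $m_\lambda(x)>0$}\\[2ex]
      e^{-s(1+r)m_\lambda(z)} & \text{for the same-class measure}.
    \end{cases}
  \]
  If the change is not hidden at $\lambda$, there is $s\ge1$ such that
  $H(t)\to\int(g-f)\psi_{\lambda,s}\ne0$ whenever $t/T\to r$.
\end{lemma}

\begin{proof}
  Let $x$ be a Lebesgue point of all $f(\cdot,y')$ and $g(\cdot,y')$.
  The event $\{T\Vs>v,\,T\Vd>w\}$ says that $D_{k,t}$ misses the set
  \[
    E:=\{z':y'=y,\ \vol(z,z')\le v/T\}\cup\{z':y'\ne y,\ \vol(z,z')\le w/T\}.
  \]
  Its probability is $(1-P(E))^k(1-Q(E))^t\to e^{-av-bw}$.
  For two distinct objects the sets $E$ are eventually disjoint,
  and the same calculation applies to their union.
  The limits of $\Expect I$ are thus $b/(b+sa)$ and $e^{-sa}$.
  The limit of $H(t)$ follows by bounded convergence.

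  It remains to see that the means of $\psi_{\lambda,s}$, $s\ge1$,
  determine the distribution of $m_\lambda(z)$ or $\eta_\lambda(z)$.
  For $m_\lambda$ this is uniqueness of Laplace transforms.
  For $\eta_\lambda$ and $1\le s<2$ we have
  $\psi_{\lambda,s}=\sum_{i\ge0}(1-s)^i(\eta_\lambda^i-\eta_\lambda^{i+1})$,
  so the means determine all moments of the bounded variable $\eta_\lambda(z)$.
\end{proof}

For $s\ge1$ the indicator $I$ has a useful locality property.
Suppose that $I(z,D\cup\{z'\})\ne I(z,D)$. Then:
\begin{itemize}
\item[(L1)]
  in $D\cup\{z'\}$, the observation $z'$ is the unique nearest neighbour of $z$
  either among those labelled $y$ or among those not labelled $y$;
\item[(L2)]
  $\vol(z,z')<\Vs(z,D)$.
\end{itemize}
Property (L1) holds because $\Vs$ or $\Vd$ must have decreased, and it implies (L2) when $y'=y$.
When $y'\ne y$, we are using the ratio measure and $I$ has changed from 0 to 1,
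so that $\Vs>s\vol(z,z')\ge\vol(z,z')$.

We combine this with Stone's \cite{Stone} cone argument.
There is $\kappa=\kappa(d,|\mathbf{Y}|)$ such that, for all $z'$ and $D$,
\begin{equation}\label{eq:Stone}
  \bigl|\{z\in D:\vol(z,z')<\Vs(z,D\setminus\{z\})\}\bigr|\le\kappa.
\end{equation}
Indeed, cover $\R^d$ by finitely many cones with apex $x'$ and angular diameter at most $\pi/3$.
Of two objects in one cone, the one farther from $x'$ is at least as close to the other as to $x'$.
So each cone contributes at most one observation per label.

\begin{lemma}\label{lem:stable}
  Let $s\ge1$ and $\pi(D):=\int I(z,D)\,Q(\mathrm{d}z)$.
  Then, a.s., $|N_{n+1}-N_n|\le\kappa+1$, and
  \[
    \Var N_n\le(\kappa+1)^2n,
    \qquad
    \Var\pi(D_{T,t})\le\frac{4\kappa}{t+1}.
  \]
\end{lemma}

\begin{proof}
  By (L2) and \eqref{eq:Stone}, adding an observation changes at most $\kappa$ indicators,
  and it creates one more.
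  This gives the first claim.
  The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\Var h\le\sum_i\Expect(h-h_i)^2$
  if $h$ is a function of independent variables and $h_i$ is any function of all but the $i$th of them.
  Deleting one observation at a time, we get the second claim.

  For the third, let $D:=D_{T,t}$ and $W(z^*):=\{z:I(z,D)\ne I(z,D\setminus\{z^*\})\}$.
  With $z,z'\sim Q$ independent of each other and of $D$, the same inequality gives
  \[
    \Var\pi(D)
    \le
    \Expect\sum_{z^*\in D}Q(W(z^*))^2
    =
    \Expect\bigl|\{z^*\in D:z,z'\in W(z^*)\}\bigr|.
  \]
  Put $D^+:=D\cup\{z'\}$.
  Call a pair $(z^*,z'')$ of distinct elements of $D^+$ \emph{linked}
  if $z^*$ is one of the two nearest same-label or two nearest different-label neighbours of $z$ in $D^+$
  and $\vol(z'',z^*)<\Vs(z'',D^+\setminus\{z'',z^*\})$.
  By \eqref{eq:Stone}, there are at most $4\kappa$ linked pairs.
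  By (L1) and (L2), $z,z'\in W(z^*)$ implies that $(z^*,z')$ is linked.
  The $t+1$ elements of $D^+$ drawn from $Q$ are exchangeable,
  so the expected number of linked pairs ending in $z'$ is at most $4\kappa/(t+1)$.
\end{proof}

\subsection*{Turning a bias into capital}

The next lemma says that a bias $\Delta$ lasting $\ell$ steps
is worth a multiple of $\ell\Delta^2$ on the log scale,
as it would be for independent p-values.

\begin{lemma}\label{lem:capital}
  Fix $s\ge1$.
  Let $\ell,n_0\in\N$, $\Delta\in(0,1]$, and $\sigma\in\{-1,1\}$ depend on $T$ so that
  \[
    \ell\Delta^2\to\infty,
    \qquad
    \ell\le\frac{\Delta T}{16(\kappa+2)},
    \qquad
    T+\ell\le n_0\le2T-\ell,
  \]
  and $\sigma H(n-T)\ge2\Delta$ for all $n\in(n_0,n_0+\ell]$.
  Then
  \[
    \Prob_T\bigl(S^*_{n_0+\ell}\ge T^{-3}e^{\ell\Delta^2/50}\bigr)\to1.
  \]
\end{lemma}

\begin{proof}
  Let $n$ range over $(n_0,n_0+\ell]$, and put $u_0:=\Expect N_{n_0}/n_0$.
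  By Lemma~\ref{lem:stable}, $N_n/n$ moves by at most $(\kappa+2)/T$ per step,
  and so stays within $\Delta/16$ of $N_{n_0}/n_0$.
  Together with \eqref{eq:H} and $T/n\ge1/2$, this gives $\sigma(\Expect I_n-u_0)\ge15\Delta/16$.
  Since $T\Delta^2\to\infty$, Chebyshev's inequality for $N_{n_0}$ shows that, with probability tending to 1,
  \begin{equation}\label{eq:good}
    |N_n/n-u_0|\le\Delta/8\quad\text{for all $n$}.
  \end{equation}
  Choose $j$ with $2^{-j}\in(\Delta/16,\Delta/8]$,
  and a multiple $u$ of $2^{-j}$ with $\Delta/8\le\sigma(u-u_0)\le\Delta/4$.
  Then $\sigma(\Expect I_n-u)\ge11\Delta/16$.
  In particular $u$ lies strictly between $u_0$ and $\Expect I_n$, so $u\in(0,1)$.
  On the event \eqref{eq:good}, equation \eqref{eq:link} gives $\sigma1_{\{p_n\le u\}}\ge\sigma I_n$.

  Let $\pi_n:=\pi(\{z_1,\dots,z_{n-1}\})$.
  The variables $I_n-\pi_n$ are martingale differences bounded by 1,
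  and $\Var\pi_n\le4\kappa/\ell$ by Lemma~\ref{lem:stable}.
  Hence the $L^2$ norm of $\sum_n(I_n-\Expect I_n)$
  is at most $\sqrt\ell+\sqrt{4\kappa\ell}=o(\ell\Delta)$.
  With probability tending to 1, therefore,
  \[
    \sigma\sum_n\bigl(1_{\{p_n\le u\}}-u\bigr)\ge\ell\Delta/2.
  \]
  As $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
  the logarithm of \eqref{eq:component} at step $n_0+\ell$ is then at least
  $\ell2^{-j}(\Delta/2-2^{-j})\ge\ell\Delta^2/50$.
  Finally, $2^j<16/\Delta=o(\sqrt T)$.
  So for large $T$ this martingale enters $S^*$, with weight at least $T^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:visible}]
  For (a), use Proposition~\ref{prop:once} to choose $0<r<\min(\epsilon,1)$
  such that the change is not hidden at $r/(1+r)$.
  By Lemma~\ref{lem:limit}, there are $s\ge1$, a sign $\sigma$, and a constant $\Delta>0$
  such that $\sigma H(t)\to3\Delta$ whenever $t/T\to r$.
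  Hence there is $\zeta>0$ such that $\sigma H(t)\ge2\Delta$ for all large $T$ and all $t$ with $|t/T-r|\le\zeta$;
  otherwise a diagonal sequence would contradict the convergence.
  Apply Lemma~\ref{lem:capital} with $n_0:=T+\lceil rT\rceil$ and $\ell:=\lfloor\zeta'T\rfloor$
  for a sufficiently small $\zeta'>0$.

  For (b), argue in the same way with $r=0$,
  taking $\ell:=\lceil200\Delta^{-2}\ln T\rceil$ and $n_0:=T+\ell$.
\end{proof}

\subsection*{Changes that the ratio measure misses}

By Proposition~\ref{prop:once}, a change fails to be visible for the ratio measure exactly when
$P$ and $Q$ share a conditional distribution $\eta$ of the label
and $\eta(z)$ has the same distribution under both.
For example, if the labels are independent of the objects and keep their distribution,
the distribution of the objects may change arbitrarily.

\begin{proposition}\label{prop:invisible}
  Suppose the change is not visible for the ratio measure, and $\eta(z)<1$ holds $P$-a.s.
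  Let $S$ be a conformal martingale for this measure
  that uses the p-values only via $\lceil Bp_n\rceil$, for a fixed $B\in\N$.
  Then $T^{-1}\max_{0\le n\le KT}\ln S_n\to0$ in $\Prob_T$-probability, for every $K>1$.
\end{proposition}

In the proof of Proposition~\ref{prop:visible}(a) the index $j$ does not depend on $T$,
so a fixed number of bins is enough there.
Thus, for noisy labels, some martingale with a fixed number of bins grows exponentially
if and only if the change is visible.

\begin{proof}
  Let $(n-T)/T\to r\in(0,\infty)$, and allow any $s>0$.
  The mean $\Psi(s)$ of $\psi_{\lambda,s}$ is now the same under $P$ and $Q$.
  Lemma~\ref{lem:limit}, for one and for two objects, and bounded convergence show
  that the first two moments of $N_n/n$ tend to $\Psi(s)$ and $\Psi(s)^2$.
  (Adding to $D_{k,t}$ one observation at a fixed positive distance from $x$ does not affect the limits.)
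  The same holds for $\Expect(I_n\mid z_1,\dots,z_{n-1})$.
  So both variables tend to $\Psi(s)$ in probability.

  Since $0<\eta<1$ a.s., $\Psi$ decreases continuously from 1 to 0.
  Given $u\in(0,1)$, apply \eqref{eq:link} with $\Psi(s)$ slightly below and slightly above $u$.
  This gives $\Prob_T(p_n\le u\mid z_1,\dots,z_{n-1})\to u$ in probability.
  Hence the conditional probability $q_n(j)$ of $\lceil Bp_n\rceil=j$ tends to $1/B$ in probability.
  By passing to subsequences, this is uniform over $(1+\epsilon)T\le n\le KT$, for each $\epsilon>0$.

  Let $\Lambda_n:=\prod_{T<i\le n}Bq_i(\lceil Bp_i\rceil)$.
  Then $S_n/\Lambda_n$, $n\ge T$, is a nonnegative supermartingale with initial mean 1
  in the filtration generated by the observations and the $\theta_n$.
  By Ville's inequality, its maximum is bounded in probability, and so is $\max_{n\le T}S_n$.
  Finally, $\ln\Lambda_n\le\sum_{T<i\le KT}\ln(B\max_jq_i(j))$ for $n\le KT$.
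  The terms of this sum lie in $[0,\ln B]$,
  so by the previous paragraph its expectation is $o(T)$.
\end{proof}

\section{Delay for initially hidden changes}
\label{sec:delay}

For a visible change that is hidden at 0, Proposition~\ref{prop:visible} only gives a delay of $o(T)$.
We now find a rate.

\begin{proposition}\label{prop:delay}
  Suppose the change is visible.
  For the ratio measure, suppose also that $Q\ll P$ and $\int(\mathrm{d}Q/\mathrm{d}P)^2\dd P<\infty$.
  Then there is $K$ such that
  \[
    \Prob_T\Bigl(\max_{T<n\le T+K(T^2\ln T)^{1/3}}S^*_n\ge T\Bigr)\to1.
  \]
\end{proposition}

For the same-class measure this covers all pairs of distinct distributions with densities.
The rule that raises an alarm when $S^*$ reaches a fixed level $c$
does so after the change and within the stated delay with probability at least $1-1/c-o(1)$.

Informally, $t$ steps after the change the bias is of order $t/T$.
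The log capital is then of order $t^3/T^2$, and it has to pay $\ln T$ for not knowing the change point.
Lemma~\ref{lem:limit} is too weak to justify this:
without smoothness it gives no rate of convergence, and its error may be far larger than $t/T$.
We therefore estimate the increments of $H$ instead of its values.
A function with a definite slope cannot stay near zero, wherever it starts.

\begin{lemma}\label{lem:slope}
  Under the assumptions of Proposition~\ref{prop:delay}, suppose the change is hidden at 0.
  There are $s\ge1$ and $\gamma>0$ such that, for all large $T$,
  \[
    H(t+1)-H(t)\le-\gamma/T,
    \qquad
    1\le t\le T^{3/4}.
  \]
\end{lemma}

\begin{proof}
  For the same-class measure, $Q\{f=0\}=P\{f=0\}=0$ since the change is hidden at 0.
  So $Q\ll P$ for both measures; put $\rho:=g/f$.
  It suffices to find $s\ge1$ and a negative constant
  that bounds $\limsup T(H(t+1)-H(t))$ from above along every sequence $t=o(T)$.

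  Let $D:=D_{k,t}$ with $k\in\{T-1,T\}$ and $t=o(T)$.
  Let $z,z'\sim P$ be independent of each other and of $D$, and set
  \[
    \delta(z,z'):=I(z,D\cup\{z'\})-I(z,D),
    \qquad
    \beta_T(\varphi,\omega):=T\,\Expect\bigl(\varphi(z)\omega(z')\delta(z,z')\bigr).
  \]
  Then
  \begin{equation}\label{eq:increment}
    T(H(t+1)-H(t))=\beta_T(\rho,\rho)-\beta_T(1,\rho),
  \end{equation}
  where the first term uses $D_{T,t-1}$ and the second uses $D_{T-1,t}$.

  First we bound $\beta_T$.
  For a fixed $z$, the probability of $\delta\ne0$ is at most $2/(k+1)\le2/T$,
  by (L1) and the exchangeability of $z'$ with the $k$ elements of $D$ drawn from $P$.
  For a fixed $z'$ it is at most $\kappa/T$,
  by (L2), \eqref{eq:Stone}, and the exchangeability of $z$ with those elements.
  With norms taken under $P$, and using the Cauchy--Schwarz inequality for the first bound, we get
  \begin{equation}\label{eq:Schur}
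    |\beta_T(\varphi,\omega)|\le\sqrt{2\kappa}\,\|\varphi\|_2\|\omega\|_2,
    \qquad
    |\beta_T(1,\omega)|\le\kappa\|\omega\|_1.
  \end{equation}

  Next we find the limit of $\beta_T$ for bounded $\varphi$ and $\omega$.
  Fix $z=(x,y)$ with $f(z)>0$ such that $x$ is a Lebesgue point of $f$, $g$, and $\omega f$ for each label.
  Put
  \[
    a:=f(z),\quad
    b:=\sum_{y'\ne y}f(x,y'),\quad
    a':=(\omega f)(z),\quad
    b':=\sum_{y'\ne y}(\omega f)(x,y'),
  \]
  and let $X_T:=T\int\delta(z,z')\omega(z')\,P(\mathrm{d}z')$.
  By (L1), the integrand vanishes outside the two sets
  $\{y'=y,\ \vol(z,z')<\Vs\}$ and $\{y'\ne y,\ \vol(z,z')<\Vd\}$.
  Each has $P$-measure above $v$ with probability at most $(1-v)^k$,
  since in that case $D$ misses a fixed set of $P$-measure $v$.
  So the $X_T$ are bounded in $L^2$, uniformly in $z$.
  This lets us pass to the limit first in $\Expect X_T$ and then in the integral over $z$.

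  Consider the ratio measure.
  Here $\delta=1$ exactly when $y'\ne y$, $I=0$, and $\vol(z,z')<\Vs/s$.
  Similarly, $\delta=-1$ exactly when $y'=y$, $I=1$, and $\vol(z,z')\le s\Vd$.
  Both balls have volume at most $\Vs$, and $T\Vs$ is bounded in probability.
  As $x$ is a Lebesgue point,
  \[
    X_T=b'\,\frac{T\Vs}{s}\,1_{\{I=0\}}-a's\,T\Vd\,1_{\{I=1\}}+o(1)
    \quad\text{in probability}.
  \]
  By Lemma~\ref{lem:limit}, $T\Vs/s$ and $T\Vd$ tend to independent exponential variables with rates $sa$ and $b$,
  and $I=1$ means that the second is the smaller.
  Therefore
  \[
    \Expect X_T\to\frac{s(ab'-a'b)}{(sa+b)^2}=w_s(z)\bigl(\bar\omega(x)-\omega(z)\bigr),
    \qquad
    w_s:=\frac{s\eta_0}{(1-\eta_0+s\eta_0)^2},
  \]
  where $\bar\omega(x)$ is the conditional mean of $\omega$ given $x$ under $P$.
  (If $b=0$, then $b'=0$, $I\to0$ in probability, and the limit is 0, as the formula says.)
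  Hence $\beta_T(\varphi,\omega)\to\int\varphi w_s(\bar\omega-\omega)\dd P$.
  Since $0\le w_s\le1$, the first bound in \eqref{eq:Schur} extends this to all $\varphi,\omega\in L^2(P)$.
  So \eqref{eq:increment} tends to
  \[
    \Gamma(s):=\int(\rho-1)\,w_s\,(\bar\rho-\rho)\dd P.
  \]
  Now $\int_1^\infty w_s\dd s/s=1$ wherever $\eta_0>0$, and Fubini's theorem gives
  \[
    \int_1^\infty\Gamma(s)\frac{\mathrm{d}s}{s}=-\int(\rho-\bar\rho)^2\dd P.
  \]
  If the right-hand side were zero, $\rho$ would be a function of $x$ alone.
  We would then have $\eta_\lambda=\eta_0$ for all $\lambda\in(0,1)$,
  and a change hidden at 0 would not be visible.
  So $\Gamma(s)<0$ for some $s\ge1$.

  For the same-class measure take $s:=1$.
  Now $\delta=-1$ when $y'=y$, $I=1$, and $\vol(z,z')\le1/T$, and $\delta=0$ otherwise.
  So $\Expect X_T\to-a'e^{-a}$ and $\beta_T(\varphi,\omega)\to-\int\varphi\omega fe^{-f}\dd P$.
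  The second bound in \eqref{eq:Schur} extends this to $\beta_T(1,\rho)\to-\int fge^{-f}$.
  As $\delta\le0$, we have $\beta_T(\rho,\rho)\le\beta_T(\rho\wedge A,\rho\wedge A)$ for each $A>0$.
  Letting $T\to\infty$ and then $A\to\infty$ gives $\limsup\beta_T(\rho,\rho)\le-\int g^2e^{-f}$.
  Since the change is hidden at 0, $\int(g-f)fe^{-f}=0$.
  The upper limit of \eqref{eq:increment} is therefore at most
  $-\int(g-f)^2e^{-f}\in[-\infty,0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
  By Proposition~\ref{prop:visible}(b), we may assume that the change is hidden at 0.
  Take $s$ and $\gamma$ from Lemma~\ref{lem:slope}, and let $L:=\lceil K'(T^2\ln T)^{1/3}\rceil$.
  If $H(3L)\ge0$, then $H\ge\gamma L/T$ on $(L,2L]$, and we set $n_0:=T+L$ and $\sigma:=1$.
  Otherwise $H\le-\gamma L/T$ on $(4L,5L]$, and we set $n_0:=T+4L$ and $\sigma:=-1$.
  Lemma~\ref{lem:capital} applies with
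  \[
    \Delta:=\frac{\gamma L}{2T},
    \qquad
    \ell:=\lfloor\zeta L\rfloor,
    \qquad
    \zeta:=\min\Bigl(1,\frac{\gamma}{32(\kappa+2)}\Bigr).
  \]
  Here $\ell\Delta^2\sim\frac14\zeta\gamma^2K'^3\ln T$, which exceeds $200\ln T$ if $K'$ is large enough.
\end{proof}

\begin{remark}
  The same delay holds for the multistage CUSUM and Shiryaev--Roberts procedures of \cite{Vovk}
  applied to $S^*$ with a threshold $c=o(T)$.
  Until their first alarm after step $T$, both statistics are at least $S^*_n/S^*_T$,
  and $S^*_T$ is bounded in probability.
\end{remark}

\section{Optimality of the delay}
\label{sec:lower}

The change in Example~\ref{ex:coin} satisfies the assumptions of Proposition~\ref{prop:delay}.
Anyone who looked at the labels would notice it after $O(\ln T)$ steps.
The next proposition shows that the nearest neighbour p-values reveal it much later.

\begin{proposition}\label{prop:lower}
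  There is an absolute constant $C$ such that, in Example~\ref{ex:coin},
  for both measures and all $\epsilon>0$,
  \[
    \limsup_{M\to\infty}\,\sup_\tau\,
    \frac1M\sum_{T=M+1}^{2M}
    \Prob_T\bigl(T<\tau\le T+\epsilon(M^2\ln M)^{1/3}\bigr)
    \le C\epsilon^3,
  \]
  where $\tau$ ranges over the coarse stopping times.
  If $\tau$ ranges over all stopping times of the p-values,
  the same holds with delay $\epsilon(M\ln M)^{1/2}$ and bound $C\epsilon^2$.
\end{proposition}

Averaging over $T$ rules out procedures that simply guess the change point.
We deduce the proposition from a bound on the information in the p-values.

\begin{lemma}\label{lem:KL}
  In Example~\ref{ex:coin}, let $1\le t\le T/4$,
  and let $B_n\le B$, $n\le T+t$, be positive integers.
  For both measures, the Kullback--Leibler divergence of the distribution of $(\lceil B_np_n\rceil)_{n\le T+t}$
  under $\Prob_T$ from its distribution under $\Prob_\infty$ is
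  \[
    O\Bigl(1+\frac{t^3+Bt^2}{T^2}\Bigr),
  \]
  with an absolute implied constant.
\end{lemma}

The idea is that the sample splits into short blocks
whose labels can be flipped without changing any score.
An observer of the scores can then hardly tell which observations carry the label~1.

\begin{proof}
  Write $\tilde p_n:=\lceil B_np_n\rceil$.
  As in the usual proof of conformal validity \cite{ALRW}, we work backwards in time.
  By the chain rule, the divergence is the sum over $n$ of the expected divergence
  of the distribution of $\tilde p_n$ given $\tilde p_{n+1},\dots,\tilde p_{T+t}$ from the uniform distribution.
  By convexity, conditioning on more can only increase a term.
  For $n\le T$, the variable $p_n$ is uniform given the set $\{z_1,\dots,z_n\}$ and all later $z_l$ and $\theta_l$,
  so the term vanishes.
  Fix $n=T+m$ with $1\le m\le t$, and note that $m\le n/5$.
  We will show that the $n$th term is $O(1/T+(t^2+Bt)/T^2)$.

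  \emph{Blocks.}
  Sort the first $n$ objects as $x_{(1)}<\dots<x_{(n)}$, with labels $y_{(1)},\dots,y_{(n)}$,
  and put $x_{(0)}:=0$ and $x_{(n+1)}:=1$.
  For $4\le i\le n-4$, call the gap $(x_{(i)},x_{(i+1)})$ a \emph{cut} if
  \begin{itemize}
  \item
    its length exceeds both $x_{(i)}-x_{(i-3)}$ and $x_{(i+4)}-x_{(i+1)}$, and
  \item
    the labels alternate within each of the quadruples $i-3,\dots,i$ and $i+1,\dots,i+4$.
  \end{itemize}
  The cuts divide $\{1,\dots,n\}$ into \emph{blocks}.
  If the block containing $i$ is $\{i_1,\dots,i_2\}$,
  let $c_i$ be its size and $J_i:=[x_{(i_1-1)},x_{(i_2+1)}]$.
  We claim that, uniformly in $i$,
  \begin{equation}\label{eq:blocks}
    \Expect c_i^2=O(1),
    \qquad
    \Expect|J_i|^2=O(n^{-2}).
  \end{equation}

  Consider $h\le n/16$ disjoint groups of eight consecutive positions.
  The lengths of the gaps are proportional to IID exponential variables.
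  So the middle gaps of the groups satisfy the length condition independently, with a fixed positive probability.
  The labels are independent of the gaps.
  Reveal, one position of these groups at a time, its label and whether it is post-change.
  Each position is post-change with conditional probability at most $m/(n/2)\le2/5$,
  so each label has conditional probability at least $3/10$.
  Hence the probability that none of the middle gaps is a cut is exponentially small in $h$.
  It follows that the $j$th gap lies in $J_i$ with probability exponentially small in $|i-j|$.
  This gives the first bound in \eqref{eq:blocks}.
  Each gap has length $O(1/n)$ in $L^4$,
  so Minkowski's and H\"older's inequalities give the second.

  \emph{Flips.}
  Flipping all labels in a block does not change the set of cuts.
  Indeed, two gaps satisfying the length condition have indices at least 4 apart,
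  since otherwise each would be longer than the other.
  So each quadruple of such a gap lies within a single block.

  Call a block \emph{free} if its interval $J_i$ contains none of $x_{n+1},\dots,x_{T+t}$.
  Flipping a free block changes no score at any of the steps $n,\dots,T+t$.
  To see this, take a cut bounding the block and any object on one side of it.
  For each label, the quadruple on that side contains another object with that label,
  and it is closer than all objects across the cut.
  This is true both before and after the flip.
  So $\Vs$ and $\Vd$ are always attained within the same part of the sample
  (left of the block, inside it, or right of it),
  and within each part the flip preserves equality of labels.

  Let $\HHH$ be generated by the sorted objects, all later $z_l$ and $\theta_l$,
  and the vector $(y_{(i)})$ up to flips of free blocks.
  The later p-values, the blocks, and the score at each position are $\HHH$-measurable.
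  We condition on $\HHH$.

  \emph{The position of $z_n$.}
  Let $k$ be the number of 1s among $y_{(1)},\dots,y_{(n)}$.
  The post-change positions form a uniformly random $m$-subset, independent of the sorted objects.
  So the probability of a label vector is proportional to $\binom km$.
  Given that vector, $z_n$ is at position $i$ with probability $(1+y_{(i)})/(2k)$.
  Its probability of being there given $\HHH$ is thus $(1+e_i)/n$, where
  \[
    e_i=\Expect(y_{(i)}\mid\HHH)
    +\Expect\Bigl((1+y_{(i)})\Bigl(\frac n{2k}-1\Bigr)\Bigm|\HHH\Bigr).
  \]
  We have $k\ge1$, $\Expect(2k-n)^2\le m^2+n$,
  and $\Prob_T(k<2n/5)\le e^{-n/50}$ by Hoeffding's inequality.
  So the second term has mean square $O(t^2/T^2+1/T)$.

  Suppose the block of $i$ is free.
  Flipping it is an involution that reverses $y_{(i)}$ and replaces $k$ by some $k'$ with $|k-k'|\le c_i$.
  Hence
  \[
    |\Expect(y_{(i)}\mid\HHH)|
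    \le
    \Expect\left(\frac{\bigl|\binom km-\binom{k'}m\bigr|}{\binom km+\binom{k'}m}\Biggm|\HHH\right)
    \le
    \frac{10c_im}{n}+\Prob_T(k<2n/5\mid\HHH).
  \]
  The last inequality is trivial if $c_i>n/10$.
  Otherwise $k\ge2n/5$ implies $k,k'\ge3n/10$,
  and we use $1\le\binom{j+1}m/\binom jm\le1+10m/n$ for $j\ge3n/10$.
  Let $\mu_i$ be the indicator that the block of $i$ is not free.
  In view of \eqref{eq:blocks}, we have shown that
  \[
    |e_i|\le\mu_i+R_i,
    \qquad
    \Expect R_i^2=O(t^2/T^2+1/T),
  \]
  for some $R_i\ge0$.

  \emph{The bin of $p_n$.}
  Let $w_{ij}$ be the probability, over $\theta_n$, that $\tilde p_n=j$ when $z_n$ is at position $i$.
  It is determined by the scores, and $\sum_jw_{ij}=1$ and $\sum_iw_{ij}=n/B_n$.
  The conditional divergence of $\tilde p_n$ given $\HHH$ is at most the corresponding $\chi^2$ divergence.
  By the Cauchy--Schwarz inequality, the latter is
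  \begin{equation}\label{eq:chi}
    \frac{B_n}{n^2}\sum_j\Bigl(\sum_iw_{ij}e_i\Bigr)^2
    \le
    \frac2n\sum_iR_i^2
    +
    \frac{2B_n}{n^2}\sum_j\Bigl(\sum_iw_{ij}\mu_i\Bigr)^2.
  \end{equation}
  Put $\phi_j:=\sum_iw_{ij}1_{J_i}$, so that $\sum_iw_{ij}\mu_i\le\sum_{l=n+1}^{T+t}\phi_j(x_l)$.
  Given the first $n$ observations, the second moment of this sum
  is at most $t^2(\int_0^1\phi_j)^2+t\int_0^1\phi_j^2$.
  Furthermore,
  \[
    \sum_j\Bigl(\int_0^1\phi_j\Bigr)^2\le\frac n{B_n}\sum_i|J_i|^2,
    \qquad
    \sum_j\int_0^1\phi_j^2\le\int_0^1\Bigl(\sum_i1_{J_i}\Bigr)^2\le2\sum_ic_i|J_i|.
  \]
  The last step holds because almost every point lies in the intervals of at most two blocks.
  By \eqref{eq:blocks}, these two bounds have expectations $O(1/B_n)$ and $O(1)$.
  So \eqref{eq:chi} has expectation $O(1/T+(t^2+Bt)/T^2)$.
  It remains to sum over $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
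  We use a change of measure of the kind familiar in change detection \cite{Lai}.
  Let $t$ be the integer part of the delay in question, and draw $T$ uniformly from $\{M+1,\dots,2M\}$.
  Let $q$ and $q_0$ be the probabilities of $T<\tau\le T+t$
  when the data follow $\Prob_T$ and $\Prob_\infty$, respectively.
  In the second case $\tau$ is independent of $T$, so $q_0\le t/M$.
  The divergence between Bernoulli distributions with parameters $q$ and $q_0$ is at least $q\ln(1/q_0)-\ln2$.
  The data processing inequality and Lemma~\ref{lem:KL} therefore give
  \[
    q\ln\frac Mt=O\Bigl(1+\frac{t^3+Bt^2}{M^2}\Bigr).
  \]
  For a coarse $\tau$ we can take $B=(3M)^{2/3}$.
  The right-hand side is then $O(\epsilon^3\ln M)+o(\ln M)$, while $\ln(M/t)\sim\frac13\ln M$.

  For the second statement take $B_n:=n$ and $B:=3M$.
  Under both distributions, the fractional parts of the $np_n$ are independent and uniform,
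  and independent of all $\lceil np_n\rceil$.
  So the lemma also bounds the divergence for the exact p-values.
  The right-hand side is now $O(\epsilon^2\ln M)+o(\ln M)$, while $\ln(M/t)\sim\frac12\ln M$.
\end{proof}

\section{Conclusion}

For a single change between distributions with densities, refitting does remove blind spots.
The same-class measure has none,
and those of the ratio measure leave the conditional distribution of the label intact.
This protection is slow, however.
A change that is hidden at first may take of order $(T^2\ln T)^{1/3}$ steps to surface,
even when it is obvious from the labels alone.

Several gaps remain.
For exact p-values we have only placed the worst-case delay
between $(T\ln T)^{1/2}$ and $(T^2\ln T)^{1/3}$,
and our lower bound is proved for one-dimensional objects.
We do not know whether the ratio measure needs the $\chi^2$ condition in Proposition~\ref{prop:delay}.
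Proposition~\ref{prop:invisible} excludes labels that are determined by the objects;
for them the ratio scores tend to zero, and their ranks depend on finer effects.
It would also be interesting to treat gradual drift,
where the accumulated data no longer move along a line and Proposition~\ref{prop:once} does not apply.

\end{document}
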